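# Shuffle Specificity of Gaussian Images: Dominant Extrema and a Packing-Number Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The specificity of a generative model is the mean distance from a model sample to the nearest of $n$ training examples. For Euclidean distance in $d$ dimensions it scales as $n^{-1/d}$. We ask what replaces $d$ when images are compared by the symmetric shuffle distance. We treat grey-level images on a flat $m$-dimensional torus, with training examples from a sufficiently smooth, infinite-dimensional Gaussian law of Matérn type. For a generic image we obtain the exact small-ball asymptotics. The exponent counts only those extrema that dominate a ball of twice the shuffle radius.

We then show that, outside a discrete set of radii, the $\lambda$-specificity is asymptotic to an explicit multiple of $n^{-\lambda/d}$. Here $d=4P/(m+2)$, and $P$ is the largest number of disjoint shuffle windows that fit in the domain. This is proved for Gaussian models of the same class when $\lambda$ is small. It is proved for all $\lambda<d/2$, which includes ordinary specificity, once images of extreme amplitude or very low contrast are removed from the model. The log-specificity is governed by a strictly smaller dimension, which depends on the model and not on the data.

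## 1 Introduction

A generative model of images can be assessed by drawing samples from it and measuring how far each lies from the training set. The average of these distances is the specificity. It has been used to compare non-rigid registrations when no ground truth is available [13, 17]. One choice of distance in that work is the shuffle distance, which goes back to Kutulakos [10]. It lets each pixel look for its best match within a window of radius $r$, and so forgives small misalignments.

Twining and Taylor [15] (see also [16]) derived the large-numbers limit for Euclidean distance in $\mathbb R^d$. With model density $f$ and data density $g$, the $\lambda$-specificity behaves as a constant times $n^{-\lambda/d}\int fg^{-\lambda/d}$. They noted that their argument does not cover the shuffle distance, and conjectured that a relation of similar form might hold on the space of actual images.

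This raises a prior question: *what would $d$ be?* The number of pixels is an artefact of sampling, and a realistic image law has infinitely many modes of variation. In a norm, the nearest-neighbour distances of an infinite-dimensional Gaussian law decay more slowly than any power of $n$.

We show that for the symmetric shuffle distance, and Matérn-type training laws of smoothness $\nu>3$ on a torus, the dimension is finite. To match a generic image, a training image must reproduce the heights of its dominant peaks and troughs. All the other requirements are inequalities, which hold together with positive probability (Theorem 1). The log-specificity therefore sees the harmonic mean of the number of dominant extrema (Theorem 2). The $\lambda$-specificity sees the largest possible number, which is twice a sphere-packing number (Theorem 3). This last result excludes a discrete set of radii, and needs either a small $\lambda$ or a truncated model. We know of no earlier limit theorem for the shuffle distance on such laws. Related results for other distances are discussed in §2.6.

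## 2 The Large-Numbers Limit of Shuffle Specificity

### 2.1 Definitions

An image is a continuous real function on $\mathbb T=\mathbb R^m/\mathbb Z^m$, $m\ge1$. Fix $0<r<1/8$. Write $B(p,r)$ for the closed ball, and $\overline I(p)$ and $\underline I(p)$ for the maximum and minimum of $I$ on it. By the intermediate value theorem, the shuffle distance and its symmetric version are

$$\mathcal D(I,J)=\int_{\mathbb T}\min_{q\in B(p,r)}|I(p)-J(q)|\,dp=\int_{\mathbb T}\big[(I-\overline J)_++(\underline J-I)_+\big],\qquad \Delta(I,J)=\mathcal D(I,J)+\mathcal D(J,I).\tag{1}$$

The training images $J_1,\dots,J_n$ are independent with law $g$, and the model is a fixed law $f$. We define

$$R_n(I)=\min_{a\le n}\Delta(I,J_a),\qquad S_\lambda=\int R_n^\lambda\,df,\qquad S_{\log}=\int\log R_n\,df.\tag{2}$$

We also write $p_I(t)=\Pr(\Delta(I,J)\le t)$, where $J\sim g$.

Fix $\nu>3$, and let $H$ be the Sobolev space $H^{\nu+m/2}(\mathbb T)$. A Gaussian law is *admissible* if its mean lies in $H$ and its Cameron–Martin space is $H$, with an equivalent norm. Periodic Matérn fields of smoothness $\nu$ are examples, but stationarity is not required. **Throughout, $g$ is admissible.**

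We measure the contrast of an image, and how extreme the image is, by

$$\omega(I)=\min\Big\{1,\ \min_p\Big(\max_{B(p,r/2)}I-\min_{B(p,r/2)}I\Big)\Big\},\qquad\Theta(I)=\|I\|_\infty^2+\omega(I)^{-m/\nu}.\tag{3}$$

A point $c$ is a *dominant maximum* if $I(c)=\max_{B(c,2r)}I$, and dominant minima are defined likewise. An image $I\in C^2$ is *regular* if $\omega(I)>0$ and each dominant extremum $c$ has a non-singular Hessian and is the unique extremiser on $B(c,2r)$. Let $N(I)$ be the number of dominant extrema.

Let $P$ be the largest number of disjoint closed balls of radius $r$ in $\mathbb T$. A regular image has $2\le N(I)\le2P$. We put

$$\alpha=1+\frac m2,\qquad d=\frac{2P}{\alpha}=\frac{4P}{m+2}.\tag{4}$$

The following facts are proved in the Appendix. The letter $C$ denotes positive constants that may change from line to line.

- **(G1)** Let $Z$ be any Gaussian field, and let $h_1,\dots,h_k$ be linearly independent elements of its Cameron–Martin space, with Gram matrix $\mathsf A$. Then $Z=Z'+\sum\xi_ih_i$, with $\xi\sim\mathcal N(0,\mathsf A^{-1})$ independent of $Z'$. If a measurable $\mathbb R^k$-valued map satisfies $F(Z+\sum a_ih_i)=F(Z)+a$ for all $a$, then $F(Z)$ has a density bounded by $(\det\mathsf A)^{1/2}$.
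- **(G2)** A centred admissible field $G$ has $C^3$ paths. For $\ell\le1$, the set $\mathcal K_\ell=\{Y:\|Y\|_\infty\le\ell^\nu,\ \|\nabla^2Y\|_\infty\le\ell^{\nu-2}\}$ satisfies $\Pr(G\in\mathcal K_\ell)\ge\exp(-C\ell^{-m})$.
- **(G3)** Under an admissible law, $\mathbb Ee^{b\Theta}<\infty$ for some $b>0$.
- **(G4)** Under an admissible law, almost every image is regular and has unique extremisers on any given closed ball.

### 2.2 Derivation for a Single Image

Fix a regular image $I$, with dominant extrema $c_1,\dots,c_N$. Set $\sigma_i=1$ at maxima and $\sigma_i=-1$ at minima. In this subsection constants may depend on $I$. Arguments given for maxima apply to minima after a change of sign.

**Localisation.** Choose $\eta\in(0,r)$ so that each $c_i$ is the unique extremiser on $B(c_i,2r+2\eta)$, and put $W_i=B(c_i,r+\eta)$. Two of these balls can meet only if they belong to a maximum and a minimum, and the two values of $I$ are then different.

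Let $I(c_i)+u_i$ be the maximum or minimum of $J$ on $W_i$, according to $\sigma_i$. Put $K=K(J)=1+\|J\|_{C^2}$. By Fernique's theorem [4], up to an error smaller than any power of $t$, $p_I(t)$ is the probability that

$$\Delta(I,J)\le t,\qquad K\le t^{-1/(2m+2)}.\tag{5}$$

Assume (5), let $c_i$ be a maximum, and put $u'=\min(|u_i|,\eta^2)$.

- If $u_i>0$, let $x$ maximise $J$ on $W_i$. On the half-ball $\{|z|^2\le u'/K,\ z\cdot\nabla J(x)\ge0\}$ we have $J(x+z)\ge I(c_i)+u'/2$, whereas $\overline I(x+z)\le I(c_i)$.
- If $u_i<0$, then $\overline J\le I(c_i)-u'$ on $B(c_i,\eta)$, whereas $I\ge I(c_i)-u'/2$ within $\sqrt{u'}/C$ of $c_i$.

In either case $t\ge u'^{\alpha}K^{-m/2}/C$. For small $t$ this gives

$$|u_i|\le CKt^{1/\alpha},\tag{6}$$

and the right side tends to zero uniformly under (5).

Within $\eta/2$ of $\partial W_i$ we have $\overline I\le I(c_i)-\eta'$ for some $\eta'>0$. A maximiser on $\partial W_i$ would thus give $J-\overline I\ge\eta'/2$ on a ball of radius $1/(CK)$. Then $t\ge K^{-m}/C$, which contradicts (5) for small $t$. The extremisers therefore form a point $x=(x_i)$ of the open set $U$ of tuples of distinct points with $x_i\in\operatorname{int}W_i$. By (G4), this point is almost surely unique.

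**Counting extremisers.** We use the weighted Kac–Rice formula [1, Theorems 6.2 and 6.4, Proposition 6.5]. Let $Z$ be a Gaussian field from an open set $U\subset\mathbb R^k$ to $\mathbb R^k$, with $C^2$ paths and non-degenerate one-point laws, jointly Gaussian with a continuous field $J$. Then

$$\mathbb E\sum_{Z(x)=0}F(x,J)=\int_U\mathbb E\big[|\det Z'(x)|\,F(x,J)\,\big|\,Z(x)=0\big]\,p_{Z(x)}(0)\,dx.\tag{7}$$

The formula is stated in [1] for bounded continuous weights on compact sets. Both sides define measures, so it extends to Borel $F\ge0$.

We take $Z(x)=(\nabla J(x_i))_i$. Put $V_x=(J(x_i),\nabla J(x_i))_i$; its non-degeneracy is checked below. Let $\varphi_x(u)$ be the density of $V_x$ at $(I(c_i)+u_i,0)_i$. Let $J^{x,u}$ be $J$ conditioned on this value by Gaussian regression, and write $J^x=J^{x,0}$. The difference $J^{x,u}-J^x$ is deterministic and linear in $u$. We obtain

$$p_I(t)=\int_U\int_{\mathbb R^N}\varphi_x(u)\,\mathbb E\Big[1_{\mathcal E}\prod_i|\det\nabla^2J^{x,u}(x_i)|\Big]du\,dx+o(t^{N/\alpha}),\tag{8}$$

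where $\mathcal E$ is the event that $J^{x,u}$ satisfies (5) and has extremisers $x$.

**Domination.** Let $\delta$ be the smaller of $r$ and the least distance between the $x_i$. Any vector $a$ of values and gradients at these points is realised by a sum of cut-off affine functions of $H$-norm at most $C\delta^{-C}|a|$. Hence the covariance of $V_x$ has least eigenvalue at least $\delta^C/C$.

When $\delta$ is small, the closest pair $x_i,x_j$ belongs to a maximum and a minimum with $I(c_i)\ne I(c_j)$. The variable $J(x_i)-J(x_j)$ has mean and standard deviation $O(\delta)$. For small $u$, the point at which $\varphi_x$ is evaluated is therefore at Mahalanobis distance at least $1/(C\delta)$ from the mean. Thus, throughout $U$,

$$\varphi_x(u)\le C\delta^{-C}e^{-1/(C\delta^2)}.\tag{9}$$

For $|u|\le1$, the regression formula also gives

$$K(J^{x,u})\le K_x:=\|J-\mathbb E[J\mid V_x]\|_{C^2}+C\delta^{-C}.$$

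By Jensen's inequality, the first term has moments of all orders, bounded uniformly in $x$. Now substitute $u=t^{1/\alpha}y$ in (8). By (6), the integrand is at most the right side of (9) times $CK_x^{mN}1\{|y|\le CK_x\}$. This is integrable over $x$, $y$ and the probability space, so it is enough to find the pointwise limit.

**Excluding accidental contacts.** Fix $x\in U$ with $|x_i-c_i|\ne r$ for all $i$, and write $J$ for $J^x$. Its Cameron–Martin space consists of the $h\in H$ whose values and gradients vanish at the $x_i$. By (G1) with cut-off quadratics, the Hessians $\nabla^2J(x_i)$ are almost surely non-singular.

If $\Delta(I,J)>0$, then $1_{\mathcal E}\to0$ by continuity. Suppose instead that $\Delta(I,J)=0$, so that $\underline I\le J\le\overline I$ and $\underline J\le I\le\overline J$. At a maximum, $I(c_i)=J(x_i)\le\overline I(x_i)$ forces $|x_i-c_i|<r$. So $\overline I=I(c_i)$ near $x_i$, and $x_i$ is a non-degenerate local maximum of $J$. We claim that, almost surely on this event,

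$$J<\overline I\ \text{ off }\{x_i:\sigma_i=1\},\qquad I<\overline J\ \text{ off }\{c_i:\sigma_i=1\}.\tag{10}$$

The first inequality holds at each $x_i$ with $\sigma_i=-1$, since there $J=\underline I<\overline I$. A failure elsewhere would give $\max_A(J-\overline I)=0$ for some rational closed ball $A$ avoiding all the $x_i$. This has probability zero by (G1), using a smooth $h$ equal to $1$ on $A$ and to $0$ near the $x_i$.

For the second, suppose that $I(p)=\overline J(p)$ and that $p$ is not a dominant maximum. Then $B(p,r)$ contains no $x_i$ with $\sigma_i=1$, for otherwise $I(p)<I(c_i)\le\overline J(p)$. Any other $x_i$ in this ball is a strict local minimum, so $J(x_i)<\overline J(p)$.

Let $O$ be the union of open balls of a small rational radius about all the $x_i$. By continuity, deleting $O$ does not change the maximum of $J$ over $B(p',r)$ for $p'$ in a small rational closed ball $A\ni p$. Hence

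$$\min_{p'\in A}\Big(\max_{B(p',r)\setminus O}J-I(p')\Big)=0.$$

This too has probability zero by (G1), using $h=1$ off $O$ and $h=0$ near the $x_i$. There are countably many choices of $A$ and $O$, so (10) follows.

**The limit.** By (10) and non-degeneracy, $x_i$ remains the unique extremiser of $J^{x,u}$ on $W_i$ for small $u$. By (10) and compactness, the integrands in $\Delta(I,J^{x,u})$ then vanish outside small neighbourhoods of the $x_i$ and $c_i$. For a maximum, they equal $(J^{x,u}-I(c_i))_+$ near $x_i$, and $(I-I(c_i)-u_i)_+$ near $c_i$.

Let $v_m$ be the volume of the unit ball. For positive definite $Q$ and $s>0$,

$$\int_{\mathbb R^m}\big(s-\tfrac12z^{\mathsf T}Qz\big)_+dz=w(Q)\,s^\alpha,\qquad w(Q)=\frac{2^{m/2}v_m}{\alpha\,|\det Q|^{1/2}}.\tag{11}$$

Taylor expansion therefore gives, for $u=t^{1/\alpha}y$,

$$\frac{\Delta(I,J^{x,u})}{t}\longrightarrow\Psi(y)=\sum_i\Big[w(\nabla^2J^x(x_i))\,(\sigma_iy_i)_+^\alpha+w(\nabla^2I(c_i))\,(-\sigma_iy_i)_+^\alpha\Big].\tag{12}$$

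So $1_{\mathcal E}\to1\{\Delta(I,J^x)=0\}\,1\{\Psi(y)\le1\}$ almost everywhere. The volume of $\{\Psi\le1\}$ is found orthant by orthant from Dirichlet's integral. Write $A_i=|\det\nabla^2I(c_i)|$ and $A_i^x=|\det\nabla^2J^x(x_i)|$. We conclude that $t^{-N/\alpha}p_I(t)$ tends to the finite limit

$$\kappa_g(I)=\beta_{m,N}\int_U\varphi_x(0)\,\mathbb E\Big[1\{\Delta(I,J^x)=0\}\prod_iA_i^x\Big(A_i^{\frac1{m+2}}+(A_i^x)^{\frac1{m+2}}\Big)\Big]dx,\tag{13}$$

where

$$\beta_{m,N}=\frac{\Gamma(1+1/\alpha)^N}{\Gamma(1+N/\alpha)}\Big(\frac{\alpha}{2^{m/2}v_m}\Big)^{N/\alpha}.\tag{14}$$

Only tuples with $|x_i-c_i|<r$ contribute, so the choice of $\eta$ is immaterial.

### 2.3 Constructing a Match

We must still show that $\kappa_g(I)>0$. We shall also need a lower bound on $p_I$ that can be averaged over $I$. Both come from training images that oscillate between the envelopes $\underline I$ and $\overline I$.

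Let $I$ be any image with $\omega=\omega(I)>0$, and let $0<\rho\le r/4$. Consider a finite set of sites $z$ with disjoint balls $B(z,\rho)$. Each site has a sign $\sigma_z=\pm1$, a slack $s_z\in[0,1]$, and a level $b_z$ defined by $\sigma_zb_z=\max_{B(z,r-\rho)}\sigma_zI$. We call this a *marking* of $I$ if, for every point $p$ and each sign $\sigma$, some site satisfies

$$\sigma_z=\sigma,\qquad|p-z|\le r-\rho,\qquad\sigma I(p)\le\sigma b_z-s_z.\tag{15}$$

We show that any marking gives

$$p_I(t)\ge e^{-C\Theta(I)}\prod_z\max(s_z,t^{1/\alpha}),\qquad0<t\le1,\tag{16}$$

where $C$ depends on $g$, $r$ and $\rho$, but not on $I$. Note that the number of sites is bounded in terms of $\rho$.

**A template.** At each point, take the mean of the maximum and minimum of $I$ over the ball of radius $r/2$. Convolve this function with a fixed smooth probability density supported in $B(0,r/2)$, and call the result $T_0$.

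Let $\chi_z$ be translates of a fixed smooth function with values in $[0,1]$, so that $\chi_z=1$ on $B(z,\rho/2)$ and $\chi_z$ is supported in $B(z,\rho)$. Put

$$T_1=\Big(1-\sum_z\chi_z\Big)T_0+\sum_z\chi_z\,(b_z-\sigma_z\omega/2).$$

Then

$$\underline I+\omega/2\le T_1\le\overline I-\omega/2.\tag{17}$$

Indeed, $T_0$ satisfies these bounds by (3). So does the constant $b_z-\sigma_z\omega/2$ at each $q\in B(z,\rho)$, because $B(q,r/2)\subset B(z,r-\rho)\subset B(q,r)$.

Fix a smooth $\psi$ supported in the unit ball, with $\psi(y)=1-|y|^2$ for $|y|\le1/2$ and $0\le\psi\le3/4$ elsewhere. Let $\ell=(\rho/2)\,\omega^{1/\nu}$, so that $\ell^\nu\le\omega/100$. The template is

$$T=T_1+\frac\omega2\sum_z\sigma_z\,\psi\Big(\frac{\cdot-z}{\ell}\Big).$$

Since $\|\psi(\cdot/\ell)\|_H\le C\ell^{-\nu}$, we have $\|T\|_H\le C(1+\|I\|_\infty)$.

**Probability of following the template.** Give $H$ the Cameron–Martin norm of $g$, and write $J=\mu+G$ with $G$ centred. By (G1), $G=G'+\sum\xi_z\chi_z$. The Gram matrix of the $\chi_z$ is bounded above and below, uniformly in the sites. Decompose $T-\mu=h'+\sum a_z\chi_z$, with $h'$ orthogonal to the $\chi_z$. Then

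$$J=T+Y+\sum_z\zeta_z\chi_z,$$

where $Y=G'-h'$ and $\zeta=\xi-a$ are independent.

The set $\mathcal K_\ell$ is symmetric and convex. The Cameron–Martin inequality, Anderson's inequality [11] and (G2) give

$$\Pr(Y\in\mathcal K_\ell)\ge e^{-\|h'\|^2/2}\Pr(G'\in\mathcal K_\ell)\ge e^{-\|h'\|^2/2}\Pr(G\in\mathcal K_\ell)\ge e^{-C\Theta(I)}.$$

The density of $\zeta$ is at least $e^{-C\Theta(I)}$ on the cube $\max|\zeta_z|\le1$.

Given $Y\in\mathcal K_\ell$, define the overshoot $o_z=\max_{B(z,\ell)}\sigma_z(J-b_z)$. It equals $\sigma_z\zeta_z$ plus a function of $Y$ of modulus at most $\ell^\nu$. For a small fixed $\epsilon_0\in(0,1]$, we require

$$-\ell^\nu s_z\le o_z\le\epsilon_0\,\ell^\nu t^{1/\alpha}\qquad\text{for all }z.\tag{18}$$

This confines each $\zeta_z$ to a subinterval of $[-2\ell^\nu,2\ell^\nu]$ of length at least $\epsilon_0\ell^\nu\max(s_z,t^{1/\alpha})$. Powers of $\omega$ can be absorbed into $e^{-C\Theta}$. Hence the probability that $Y\in\mathcal K_\ell$ and (18) holds is at least the right side of (16).

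**Distance on this event.** For a site as in (15) with $\sigma=1$, we have $B(z,\ell)\subset B(p,r)$. So $\overline J(p)\ge b_z-s_z\ge I(p)$. Likewise $\underline J\le I$, and hence $\mathcal D(I,J)=0$.

Outside the balls $B(z,\ell/2)$ we have $|J-T_1|\le3\omega/8+3\ell^\nu<\omega/2$. By (17), $\underline I\le J\le\overline I$ there.

Inside such a ball with $\sigma_z=1$, we have $J\ge\underline I$, $\overline I\ge b_z$ and $\nabla^2J\preceq-(\omega/2)\,\mathrm{Id}$. If $q^*$ maximises $J$ on the ball, then $J(q)-b_z\le o_z-\omega|q-q^*|^2/4$. By (11), the ball contributes at most $C(o_z)_+^\alpha\omega^{-m/2}\le C\epsilon_0^\alpha t$ to $\mathcal D(J,I)$. Negative sites behave in the same way. For $\epsilon_0$ small enough, $\Delta(I,J)\le t$, and (16) is proved.

**A marking for a regular image.** Place a positive site of slack zero at each dominant maximum. It satisfies (15) for all $p$ within $r/2$.

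For any other point $p$, there is a $y$ with $|y-p|<2r$ and $I(y)>I(p)$. Place a positive site at the midpoint of $p$ and $y$, with slack $\min\{1,(I(y)-I(p))/2\}$. For small $\rho$ it satisfies (15) on a neighbourhood of $p$.

These properties persist if the sites are moved slightly, and finitely many sites suffice by compactness. Do the same for minima, move the sites so that they are distinct, and take $\rho$ small. The resulting marking has only $N$ zero slacks, so (16) gives $\kappa_g(I)>0$. Since $\Pr(R_n(I)>t)=(1-p_I(t))^n$, we have proved:

**Theorem 1.** *Let $g$ be admissible and $I$ regular. Then $0<\kappa_g(I)<\infty$, and*

$$\Pr(\Delta(I,J)\le t)\sim\kappa_g(I)\,t^{2N(I)/(m+2)}\qquad(t\to0).\tag{19}$$

*Consequently $n\,\kappa_g(I)\,R_n(I)^{N(I)/\alpha}$ converges in law to a standard exponential variable.*

### 2.4 The Log-Specificity

Put $\delta=|\max I-\max J|$ and $L=1+\|\nabla I\|_\infty+\|\nabla J\|_\infty$. Integrating near the higher of the two global maxima gives

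$$\Delta(I,J)\ge\delta\min(1,\delta/L)^m/C.\tag{20}$$

Let $I\sim f$ be independent of the training set, with $\mathbb E\|I\|_{C^1}<\infty$. Applying (G1) to $J$ with $h\equiv1$ gives $\Pr(\delta\le\epsilon)\le C\epsilon$. Markov's inequality gives $\Pr(L\ge1/\epsilon)\le C\epsilon$. Hence

$$\Pr(R_n(I)\le t)\le Cn\,t^{1/(2m+1)}.$$

Also $R_n(I)\le2\|I\|_\infty+2\|J_1\|_\infty$. The variables $\log R_n(I)/\log n$, $n\ge2$, are therefore uniformly integrable. If $I$ is almost surely regular, Theorem 1 shows that they tend in probability to $-\alpha/N(I)$. Integrating over $I$ gives:

**Theorem 2.** *Let $g$ be admissible, and let $f$ be any law on regular images with $\int\|I\|_{C^1}df<\infty$. Then, in $L^1$,*

$$\frac{S_{\log}}{\log n}\longrightarrow-\frac1{d_{\log}},\qquad\frac1{d_{\log}}=\frac{m+2}2\int\frac{df(I)}{N(I)}.\tag{21}$$

### 2.5 The $\lambda$-Specificity

Theorem 1 suggests that $S_\lambda$ is dominated by images with $N=2P$. However, an image with many peaks of nearly equal height can be much harder to match than its value of $N$ indicates. We need a uniform bound to show that such images do not change the rate.

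Call $r$ *critical* if $\mathbb T$ contains $P+1$ points with mutual distances at least $2r$. Such an $r$ is the optimal packing radius for $P+1$ balls, so the critical radii form a sequence tending to zero. Assume that $r$ is not critical. By compactness, there is a $\tau\in(0,r/8)$ such that any $P+1$ points include two within $2r-8\tau$ of each other.

**A marking at a fixed scale.** Divide $\mathbb T$ into closed cubes of diameter at most $\tau$. Select the cube on which the maximum of $I$ is largest, discard it and every cube that meets it, and repeat. This gives disjoint cubes $Q_1,\dots,Q_k$, with maxima $M_1\ge\dots\ge M_k$ attained at points $p_i$. For every $p$ there is an $i$ with $|p-p_i|\le2\tau$ and $I(p)\le M_i$.

Call $i$ a *root* if no $j<i$ has $|p_j-p_i|\le2r-8\tau$. There are at most $P$ roots. For a root, put a positive site of slack zero at $p_i$. Otherwise take such a $j$, and put a positive site of slack $\min(1,M_{i-1}-M_i)$ at the midpoint of $p_i$ and $p_j$. Obtain negative sites from $-I$ in the same way.

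The number of sites is bounded. By a volume argument, moving each by at most $\tau$ makes the balls $B(z,\rho)$ disjoint, for some $\rho\le\tau$ that does not depend on $I$. The site of $i$ is then within $r-3\tau$ of $p_i$. For a non-root it is also within $r-3\tau$ of $p_j$, so $b_z\ge M_j\ge M_{i-1}$. Thus (15) holds, and (16) gives, for $t\le1$,

$$p_I(t)\ge\varrho(I)\,t^d,\qquad\varrho(I)=e^{-C\Theta(I)}\,\Pi(I)\,\Pi(-I),\qquad\Pi(I)=\prod_{i=2}^k\min(1,M_{i-1}-M_i).\tag{22}$$

**Moments.** Suppose that $f$ has a bounded density with respect to an admissible law. Take any fixed ordered family of disjoint cubes, with maxima $M_i$. A smooth function equal to $1$ on the first $i-1$ cubes and to $0$ on the others shifts $M_{i-1}-M_i$ and no other successive difference. By (G1), every subvector of these differences has a bounded density. Now expand

$$\prod_i\Big(1+|M_{i-1}-M_i|^{-\theta}\,1\{|M_{i-1}-M_i|\le1\}\Big)$$

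and sum over the finitely many families. This shows that $\int\Pi(\pm I)^{-\theta}df<\infty$ for $0<\theta<1$.

For fixed $I$ and $n\ge2$, we split according to whether $R_n\le1$. By (22),

$$\mathbb ER_n^{\theta d}\le\int_0^1e^{-n\varrho t^d}\,d(t^{\theta d})+e^{-(n-1)\varrho}\,\mathbb E\Delta(I,J_1)^{\theta d}\le C_\theta(1+\|I\|_\infty)^{\theta d}(n\varrho)^{-\theta}.$$

Hence

$$\sup_{n\ge2}\ \mathbb E\int(nR_n^d)^\theta df\le C_\theta\int e^{C\theta\Theta(I)}\,\Pi(I)^{-\theta}\,\Pi(-I)^{-\theta}\,df.\tag{23}$$

By Hölder's inequality and (G3), this is finite for $\theta<\theta_0=\min\{1/3,\,b/(3C)\}$. If $\Theta$ is bounded $f$-almost surely, Cauchy–Schwarz allows $\theta_0=1/2$. For $\lambda<\theta_0d$, the variables $X_n(I)=n^{\lambda/d}R_n(I)^\lambda$ are therefore uniformly integrable, jointly in $I$ and the training set.

**Convergence.** By Theorem 1, $X_n(I)\to0$ in probability if $N(I)<2P$. If $N(I)=2P$, it converges in law to a variable with mean $\Gamma(1+\lambda/d)\,\kappa_g(I)^{-\lambda/d}$. This determines the limit of $\mathbb E\int X_n\,df$.

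By (G1), almost every pair $I,I'$ has $\max I\ne\max I'$. By (20), for small $t$ a training image within $t$ of both has gradient at least $t^{-1/m}/C$. This has probability $o(t^d)$. Hence the joint survival function of $X_n(I)$ and $X_n(I')$ factorises in the limit.

By bounded convergence, the variance of $\int\min(X_n,A)\,df$ tends to zero for every $A$. Uniform integrability lets us remove the cap, which gives convergence in $L^1$.

**Positivity.** Take $P$ small balls at mutual distances greater than $2r$. Let $I_0$ be continuous, vanish outside these balls, and take both values $\pm1$ in each. Every $I$ with $\|I-I_0\|_\infty<1/2$ has a dominant maximum and a dominant minimum in each ball. Admissible laws have full support, since $H$ is dense, so they give positive probability to $\{N=2P\}$. We arrive at the main result.

**Theorem 3.** *Let $g$ be admissible, let $r<1/8$ be non-critical, and let $f$ have a bounded density with respect to an admissible law. There is a $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$,*

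$$n^{\lambda/d}S_\lambda\longrightarrow\Gamma\Big(1+\frac\lambda d\Big)\int_{\{N=2P\}}\kappa_g^{-\lambda/d}\,df\quad\text{in }L^1,\qquad d=\frac{4P}{m+2}.\tag{24}$$

*If $\Theta$ is bounded $f$-almost surely, one may take $\lambda_0=d/2$. The limit is finite. It is positive when $f$ is admissible, and when $f$ is an admissible law conditioned on $\Theta\le A$ with $A$ large enough.*

Since $P\ge4^m$, we have $d/2>2$. So ordinary specificity, $\lambda=1$, is covered for the truncated models $g(\,\cdot\mid\Theta\le A)$. By (G3), these are within $Ce^{-bA}$ of $g$ in total variation.

### 2.6 The Meaning of $\kappa_g$ and $d$

The Euclidean limit in [15] can be written as $\Gamma(1+\lambda/d)\int(v_dg)^{-\lambda/d}f$. It is also the classical formula for random quantisers [7], and nearest-neighbour limits of this kind are known on manifolds [12]. Equation (24) has the same form, with $\kappa_g$ in place of $v_dg$. In this sense the conjecture of Twining and Taylor holds in our setting.

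The mechanism is not the local one that they suggested, however. The integral (13) runs over a whole set of images at distance zero from $I$, and these need not be close to $I$ in any norm. Moreover, the integral in (24) sees only the part of the model whose extrema form maximal packings.

For Gaussian laws in Banach norms, random quantisation is governed by small balls with random centres [5], and the rates are not polynomial. Polynomial small-ball bounds on path space are known for distances built from a prescribed finite list of features, such as truncated signatures [2]. The distance (1) has no such list built in. Each image selects its own features, and their number varies.

The envelope form of (1) also appears in the Birchfield–Tomasi dissimilarity [3] and in the LB_Keogh bound for time warping [9]. The use of selected extrema to summarise a signal under a warping distance has a deterministic precedent for one-dimensional Fréchet distance [6].

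## 3 Examples

### 3.1 Values of $d$ and $\beta$

As $r\to0$, $Pv_mr^m$ tends to the optimal sphere-packing density in $\mathbb R^m$. The theorems of Thue and of Hales [8] give the second and third rows below.

| $m$ | $d$ | Dependence on $r$ |
|---|---|---|
| 1 | $4P/3$ | $\frac43\lfloor1/(2r)\rfloor$ for non-critical $r$ |
| 2 | $P$ | $\sim1/(2\sqrt3\,r^2)$ |
| 3 | $4P/5$ | $\sim1/(5\sqrt2\,r^3)$ |

For planar images, the dimension is exactly the largest number of disjoint windows that fit in the image. The constant (14) then reduces to $\beta_{2,N}=2^{-N}/\Gamma(1+N/2)$.

### 3.2 Comparison between the Two Estimators

In [15], cross-entropy is reached either through $S_{\log}$ or by letting $\lambda\to0$ in the limit of $S_\lambda$. For shuffle distance, these routes do not even agree on the dimension.

Any small $C^2$ perturbation of $I_1(p)=\sum_j\cos2\pi p_j$ has $N=2$. An admissible $f$ therefore gives positive probability to both $\{N=2\}$ and $\{N=2P\}$. By (21),

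$$2/\alpha<d_{\log}<d.$$

The leading term of $S_{\log}$ also depends on $f$ alone. An admissible model with mean $I_1$ and small covariance has $d_{\log}$ arbitrarily close to $2/\alpha$. So for every admissible $g$, some such model scores better than the true model $f=g$, by a margin of order $\log n$. Between two Euclidean models of full dimension and finite cross-entropy, the limit in [15] gives a bounded margin.

### 3.3 Pixel Images

Replace the integral in (1) by the average over a grid of spacing $\varepsilon$, and restrict $q$ to the grid. This is the pixel distance of [15], divided by the number of pixels.

For a grid point $p$, rounding the coordinates of $q\in B(p,r)$ towards those of $p$ stays inside the window. The integrand of (1) is $L$-Lipschitz, with $L$ as in §2.4. So $\Delta$ changes by at most $C\varepsilon L$. By Fernique's theorem, $R_n$ then changes by $O(\varepsilon\sqrt{\log n})$ in every $L^k$.

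It follows that (24) holds unchanged for pixel images, provided that $\varepsilon=\varepsilon_n$ satisfies $\varepsilon_nn^{1/d}\sqrt{\log n}\to0$. The number of pixels does not enter the exponent.

### 3.4 Cases where the Limit Fails

Symmetrisation is essential. With positive probability, $J$ exceeds $\|I\|_\infty$ and falls below $-\|I\|_\infty$ in every window, and then $\mathcal D(I,J)=0$. If $\omega(I)>0$, then with positive probability $\|J-T_0\|_\infty<\omega/2$, and then $\mathcal D(J,I)=0$. For either one-sided distance, the nearest-neighbour distance of a regular image is thus eventually zero.

Some restriction on $\lambda$ is also needed when $f=g$. Let $\varsigma^2$ be the largest pointwise variance. Then $\log\Pr(\max J>x)\sim-x^2/(2\varsigma^2)$ [11]. Put $x_n=\varsigma\sqrt{2(1+\epsilon)\log n}$. With probability tending to one, no training image exceeds $x_n$.

For large $n$, the images with $\max I>x_n+1$ and $\|\nabla I\|_\infty\le\log n$ have mass at least $n^{-1-2\epsilon}$. On the event just described, each has $R_n(I)\ge(\log n)^{-m}/C$. So $S_\lambda\ge n^{-1-3\epsilon}$ with probability tending to one, and (24) fails for $\lambda>d$.

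## 4 Discussion and Conclusions

For smooth Gaussian training images, the symmetric shuffle distance reduces an infinite-dimensional nearest-neighbour problem to one of finite dimension. Each dominant extremum contributes $2/(m+2)$ to that dimension. Averaging logarithms gives the harmonic mean of the resulting dimensions over the model. Under the conditions of Theorem 3, averaging powers gives their maximum, which is fixed by sphere packing.

These results are asymptotic, and we have not carried out numerical experiments. When $r$ is small compared with the scale of the image features, images with $N=2P$ should be extremely rare. We would then expect (24) to set in only at very large $n$, with Theorem 1 the more useful guide. As in the derivation of [15], the model is held fixed as $n$ grows.

We have not determined the best $\lambda_0$. In particular, we do not know when $\lambda=1$ is allowed for an untruncated $f=g$. We have also not treated critical radii, or the second-order term of $S_{\log}$. Colour images need a different argument, since the envelope identity (1) relies on intensities being scalar.

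## Appendix: Estimates for Gaussian Images

**(G1).** Complete an orthonormal basis of $\operatorname{span}(h_i)$ to one of the Cameron–Martin space, and split the Gaussian series for $Z$ accordingly [4]. This gives the decomposition. Conditionally on $Z'$, the vector $F(Z)=F(Z')+\xi$ has the stated density bound.

**(G2).** We use a standard multiscale argument, in the manner of Stolz [14]. Let $G_0$ be the constant Fourier term of $G$, and $G_j$ the part with frequencies $2^{j-1}\le|k|<2^j$. The standard deviation of a linear functional is its norm on the Cameron–Martin space. Hence $G_j(p)$ has standard deviation at most $C2^{-j\nu}$.

By Bernstein's inequality, $\|\nabla^iG_j\|_\infty\le C2^{ij}\|G_j\|_\infty$. It follows that $\|G_j\|_\infty$ is at most twice the maximum of $|G_j|$ over a grid of $C2^{jm}$ points. So $\mathbb E\|G_j\|_\infty\le C\sqrt{j+1}\,2^{-j\nu}$, and $\sum G_j$ converges in $C^3$ because $\nu>3$.

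Choose $j_0$ with $2^{-j_0}\le\ell<2^{1-j_0}$. For a small fixed $\epsilon$, suppose that $|G_j|\le\epsilon2^{-j_0\nu-3|j-j_0|}$ on the $j$th grid, for every $j$. Summing over $j$ then gives $G\in\mathcal K_\ell$.

Šidák's inequality [11] states that, for centred jointly Gaussian variables, the probability that all lie in given symmetric intervals is at least the product of the separate probabilities. Put $\Lambda(a)=-\log\Pr(|\mathcal N(0,1)|\le a)$. Then

$$-\log\Pr(G\in\mathcal K_\ell)\le C\sum_{j\ge0}2^{jm}\Lambda\big(2^{\nu(j-j_0)-3|j-j_0|}/C\big)\le C2^{j_0m}.$$

In the last step, $\Lambda$ is at most $C(1+j_0-j)$ for $j\le j_0$, and decays doubly exponentially in $j-j_0$ for $j>j_0$.

**(G3).** If $\omega(I)\le x<1$, then $I$ oscillates by at most $x$ on one of a fixed finite family of cubes. In such a cube, place $k\ge\ell^{-m}/C$ disjoint bumps $h_i=\psi((\cdot-z_i)/\ell)$, and a point $z_0$ outside their supports.

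Scaling at integer Sobolev orders, followed by interpolation, gives $\|\sum a_ih_i\|_H\le C\ell^{-\nu}|a|$. By (G1), the vector $(I(z_i)-I(z_0))_i$ has density at most $(C\ell^{-\nu})^k$. It therefore lies in $[-x,x]^k$ with probability at most $(2Cx\ell^{-\nu})^k$.

Taking $\ell^\nu=2eCx$ shows that $\Pr(\omega\le x)\le C\exp(-x^{-m/\nu}/C)$ for small $x$. Together with Fernique's theorem for $\|I\|_\infty$, this proves (G3).

**(G4).** By (G1), the maxima over two given disjoint compact sets almost surely differ. Intersecting a given closed ball with rational balls shows that its maximiser is almost surely unique.

The field $\nabla I$ is $C^2$ and has uniformly bounded one-point densities. Its zeros are therefore almost surely non-degenerate [1, Proposition 6.5]. Also $\omega(I)>0$ almost surely, by (G3).

It remains to exclude ties at dominant extrema. Let $A$ be a rational closed ball of radius less than $r/2$. Let $A'$ be the concentric open ball of twice the radius, and $c_A$ the maximiser of $I$ on $A$. Put

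$$F(I)=\max_AI-\max_{B(c_A,2r)\setminus A'}I.$$

Take a smooth $h$ equal to $1$ on $A$ and to $0$ off $A'$. Adding $ah$ to $I$ leaves $c_A$ unchanged and adds $a$ to $F$. By (G1), $F\ne0$ almost surely, for all such $A$ at once.

If a dominant maximum $c$ were tied with another point of $B(c,2r)$, a small enough $A\ni c$ would give $F=0$. Minima are treated in the same way, so almost every image is regular.
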